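# Detailed Balance on Average: Error Correction and Sharp Thresholds in GFlowNets

Claude

*Autonomous unpublished manuscript*

## Abstract

The detailed balance theorem states that a Generative Flow Network (GFlowNet) samples in proportion to its reward when a local equation holds on every edge. Known quantitative versions require the errors in these equations to shrink as trajectories get longer. We show that the equations need only hold in conditional expectation. The remaining error is then controlled by the overlap between trajectories leading to the same object. For sets of size $n$, residual noise of variance $v$ costs at most $5\sqrt{v/n}$ in total variation, for every reward. For i.i.d. log-concave residuals, we give a necessary and sufficient condition for the error to vanish. We also show that almost every configuration with root-mean-square residual well below $\sqrt{2\log n}$ is an accurate sampler, although the worst case tolerates only $o(1/n)$. For uniform binary strings, we compute the limiting error throughout the critical window.

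## 1 Introduction

This paper strengthens the detailed balance theorem of Bengio et al. (2023, Prop. 21), by replacing its equality on each edge with a condition on averages.

### 1.1 How exact must detailed balance be?

A GFlowNet builds an object $x$ along a path in a directed acyclic graph (DAG). It has a state flow $F$, a forward policy $P_F$ and a backward policy $P_B$. Suppose that its terminating flows equal the reward $R$, and that
$$F(s)P_F(s'\mid s)=F(s')P_B(s\mid s')$$
on every other edge. The detailed balance theorem then says that its output law $P_T$ is $\pi=R/Z$.

For a trained model, the log-ratio of the two sides, which we call the *residual*, is not zero. Residuals add up along a trajectory. However, an object can usually be built in many ways, and its probability is an average over all of them. We ask how much error this averaging removes.

### 1.2 Contributions of this paper

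Our general result is Prop. 6. It splits arbitrary random residuals into a predictable bias and a martingale noise, and bounds the effect of the noise by an overlap polynomial of $P_B$. With neither bias nor noise, it gives back exact sampling. For small i.i.d. noise of bounded kurtosis, the resulting estimate of the flow error has the right order on every DAG (Cor. 7).

For GFlowNets that build sets of size $n$, the bound on the noise *decreases* with the trajectory length. Prop. 12 characterizes the log-concave residual laws under which sampling is asymptotically exact. Prop. 13 shows that, for uniform binary strings and Gaussian residuals of standard deviation $\sqrt{2\log n}+z$, the total variation error tends to
$$1-\exp\Big(-\sum_{k\ge1}\frac{\Phi(z\sqrt k)}{k}\Big),$$
where $\Phi$ is the standard normal distribution function.

Residuals turn out to be volume-preserving coordinates on the space of log flows. These results therefore describe the sublevel sets of the detailed balance loss itself (Cor. 14). On set networks, a vanishing error is ensured in exactly the following ranges.

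| Constraint | For every configuration | For all but a vanishing fraction of the volume |
|---|---|---|
| all residuals in $[-\varepsilon,\varepsilon]$ | $\varepsilon=o(1/n)$ | $\varepsilon=o(n)$ |

Under a constraint on the root-mean-square residual, the corresponding threshold for typical configurations is $\sqrt{2\log n}$. Finally, for correlated Gaussian residuals, Prop. 15 replaces the trajectory length by the correlation length.

### 1.3 Approximate balance in other works

Silva et al. (2025) study how a local imbalance affects the output law, and Brunswic et al. (2025) bound the sampling error by the total flow defect. The closest results are the following two.

- Lei et al. (2026) prove $\mathrm{TV}(P_T,\pi)\le1-e^{-2H\varepsilon}$ when residuals are bounded by $\varepsilon$ and trajectories have length at most $H$.
- Hu et al. (2026) bound the symmetric KL divergence by the square root of the expected loss, times occupancy and coverage factors.

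Both compare the laws of whole trajectories. Our results cover regimes in which those laws become mutually singular (Sec. 5.1).

## 2 Flows and Their Residuals

### 2.1 Configurations

Let $G$ be a finite DAG in which every state lies on a path from the source $s_0$ to the sink $s_f$. The parents of $s_f$ form the set $\mathcal X$ of terminating states. The reward $R$ is positive on $\mathcal X$ and zero elsewhere, and $Z=\sum_xR(x)$.

We write $\mathbb A$ for the set of edges not entering $s_f$, and $N=|\mathbb A|$. A *trajectory* is a path from $s_0$ to a state of $\mathcal X$, viewed as a subset of $\mathbb A$. The maximal length of a trajectory is $H$.

Fix a positive backward policy $P_B$ on $\mathbb A$. Running it from a state $s\ne s_f$ gives a law $\mu_s$ on the paths from $s_0$ to $s$. For a set of edges $J$, let $\mu_s(J)$ be the probability that this path contains $J$.

**Definition 1.** A **configuration** is a vector $\theta\in\mathbb R^{\mathbb A}$ of log edge flows. It defines
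$$F(s)=R(s)+\sum_{s\to s'\in\mathbb A}e^{\theta_{s\to s'}},\qquad P_F(s'\mid s)=\frac{e^{\theta_{s\to s'}}}{F(s)},\qquad P_F(s_f\mid s)=\frac{R(s)}{F(s)}.$$
Its **residual** on the edge $a=(s\to s')\in\mathbb A$ is
$$\delta_a=\log\frac{F(s)P_F(s'\mid s)}{F(s')P_B(s\mid s')}.$$

This is the edge-flow parametrization of Bengio et al. (2023). It covers all positive pairs $(F,P_F)$ whose terminating flows equal $R$. For $u\in\mathbb R^{\mathbb A}$, we write $u(\tau)=\sum_{a\in\tau}u_a$ and $\operatorname{osc}(u)=\max_\tau u(\tau)-\min_\tau u(\tau)$, where $\tau$ ranges over trajectories.

### 2.2 Residuals as Coordinates

**Proposition 2.** *The map $\theta\mapsto\delta$ is a bijection of $\mathbb R^{\mathbb A}$ that preserves Lebesgue measure. Moreover,*
$$F(s_0)P_T(x)=R(x)\sum_\tau\mu_x(\tau)e^{\delta(\tau)},\tag{1}$$
*where the sum is over the trajectories ending in $x$.*

*Proof.* Order the edges so that those leaving any state come before those entering it. Then $\delta_a$ equals $\theta_a$ minus a smooth function of earlier coordinates. Such a map is bijective, and its Jacobian is triangular with unit diagonal.

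Along a trajectory $\tau$ ending in $x$, the state flows telescope. The probability of following $\tau$ and then stopping is therefore $R(x)\mu_x(\tau)e^{\delta(\tau)}/F(s_0)$. Summing over $\tau$ gives (1). ∎

The telescoping step is the one behind trajectory balance (Whitammer et al., 2022). The volume statement has an immediate consequence.

**Corollary 3.** *If $\theta$ has a density proportional to $\exp(-\sum_ag(\delta_a))$, then the residuals are i.i.d. with density proportional to $e^{-g}$. If $\theta$ is uniform on $\{\max_a|\delta_a|\le\varepsilon\}$, then they are i.i.d. and uniform on $[-\varepsilon,\varepsilon]$.*

Thus the Gibbs law of the usual squared loss has independent Gaussian residuals. Other convex losses give independent log-concave residuals.

We will also use two standard inequalities.

**Lemma 4.**

1. *Configurations with residuals $\delta$ and $\delta'$ satisfy $\mathrm{TV}(P_T,P_T')\le\tanh(\operatorname{osc}(\delta-\delta')/4)$.*
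2. *If $W_x>0$ and $\overline W=\sum_x\pi(x)W_x$, then $\mathrm{TV}(\pi W/\overline W,\pi)\le\sum_x\pi(x)|W_x-1|$.*

*Proof.* By (1), the log-odds of any nontrivial event differ by at most $\Delta=\operatorname{osc}(\delta-\delta')$ under the two laws. On an interval of length $\Delta$, the logistic function increases by at most $\tanh(\Delta/4)$.

The second claim follows from the triangle inequality and
$$\sum_x\pi(x)\,|W_x/\overline W-W_x|=|1-\overline W|\le\sum_x\pi(x)|W_x-1|.\qquad∎$$

## 3 Detailed Balance on Average

### 3.1 A Sampling Theorem for Random Residuals

**Definition 5.** Consider a random configuration with $\mathbb Ee^{\delta_a}<\infty$ for all $a$, and fix any ordering of the edges. Let $\mathbb E_a$ denote expectation given the residuals that precede $a$. The **bias** and the **weight** of $a$ are
$$b_a=\log\mathbb E_ae^{\delta_a},\qquad w_a=e^{\delta_a-b_a}.$$
The configuration satisfies **detailed balance on average** if $b=0$. We set
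$$w(\tau)=\prod_{a\in\tau}w_a,\qquad W_x=\sum_\tau\mu_x(\tau)w(\tau),\qquad \overline W=\sum_x\pi(x)W_x.$$
For $1<p\le2$, the **overlap polynomial** of $x$ is
$$\Omega_{p,x}(t)=\sum_{\emptyset\ne J\subseteq\mathbb A}t^{|J|}\mu_x(J)^p.$$

If the residuals are i.i.d. and all trajectories have the same length, then $\operatorname{osc}(b)=0$ and $P_T=\pi W/\overline W$.

**Proposition 6.** *Suppose that $\mathbb E_a|w_a-1|^p\le m$ almost surely for every edge, where $1<p\le2$. Then*
$$\mathbb E|W_x-1|^p\le\Omega_{p,x}(2^{2-p}m),\tag{2}$$
*and*
$$\mathbb E\,\mathrm{TV}(P_T,\pi)\le\mathbb E\tanh\frac{\operatorname{osc}(b)}4+\Big(\sum_x\pi(x)\,\Omega_{p,x}(2^{2-p}m)\Big)^{1/p}.\tag{3}$$
*Under detailed balance on average, the last term also bounds $\mathbb E|F(s_0)/Z-1|$.*

*Proof.* The function $\operatorname{sgn}(u)|u|^{p-1}$ is $(p-1)$-Hölder with constant $2^{2-p}$. Integration gives
$$|u+y|^p\le|u|^p+p\operatorname{sgn}(u)|u|^{p-1}y+2^{2-p}|y|^p.\tag{4}$$
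We claim that every $f=\sum_Jc_J\prod_{a\in J}(w_a-1)$ with deterministic coefficients satisfies
$$\mathbb E|f|^p\le\sum_J|c_J|^p(2^{2-p}m)^{|J|}.$$
Let $a$ be the last edge that occurs in $f$. Write $f=f_0+f_1(w_a-1)$, where $f_0$ and $f_1$ have the same form and involve only earlier edges. Since $\mathbb E_aw_a=1$, inequality (4) gives
$$\mathbb E|f|^p\le\mathbb E|f_0|^p+2^{2-p}m\,\mathbb E|f_1|^p.$$
The claim follows by induction. Expanding each $w(\tau)$ gives
$$W_x-1=\sum_{J\ne\emptyset}\mu_x(J)\prod_{a\in J}(w_a-1),\tag{5}$$
which proves (2).

By Prop. 2, there is a configuration with residuals $\delta-b$, and its output law is $\pi W/\overline W$. The two parts of Lemma 4 compare this law with $P_T$ and with $\pi$. Together with (2) and Jensen's inequality, they give (3). Finally, if $b=0$, then (1) gives $F(s_0)/Z=\overline W$. ∎

Taking $b=0$ and $m=0$ recovers $P_T=\pi$ and $F(s_0)=Z$. For deterministic residuals bounded by $\varepsilon$, we get $\tanh(H\varepsilon/2)$, which is at most the bound of Lei et al. (2026).

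To interpret the noise term, let $O(s)=\sum_a\mu_s(\{a\})^2$. This is the expected number of edges shared by two independent backward paths from $s$. Put $\Gamma=\max_sO(s)$, so that $\Gamma\le H$.

**Corollary 7.** *If $\mathbb E_a(w_a-1)^2\le v$ for all $a$ and $v\Gamma\le1/2$, then*
$$\mathbb E|W_x-1|\le\sqrt{2vO(x)}.$$
*If, in addition, the weights are i.i.d. with variance $v$, and $\mathbb E(w-1)^4\le\kappa v^2$ for some $\kappa\ge3$, then*
$$\mathbb E|W_x-1|\ge\sqrt{vO(x)/(2\kappa)}.$$

*Proof.* Suppose $\mu_x(J)>0$. List the edges $a_1,\dots,a_j$ of $J$ backwards from $x$, and let $t_i$ be the tail of $a_i$. The Markov property gives
$$\mu_x(J)=\mu_x(\{a_1\})\prod_{i<j}\mu_{t_i}(\{a_{i+1}\}).$$
Hence $\sum_{|J|=j}\mu_x(J)^2\le O(x)\Gamma^{j-1}$. With $u=vO(x)$, inequality (2) gives $\|W_x-1\|_2^2\le2u$, and the upper bound follows.

For the lower bound, let $L$ be the linear part of (5). Independence gives $\mathbb E[(W_x-1)L]=u$ and $\mathbb EL^4\le\kappa u^2$. By Hölder's inequality,
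$$u\le\|W_x-1\|_1^{1/2}\,\|W_x-1\|_2^{1/2}\,\|L\|_4\le\|W_x-1\|_1^{1/2}(2u)^{1/4}\kappa^{1/4}u^{1/2}.$$
Rearranging proves the claim. ∎

On a tree, $O(x)$ is the depth of $x$. It can be much smaller when many trajectories lead to $x$.

### 3.2 The Number of Parents Limits Error Correction

For a weight $w$ of mean one, let $\hat w$ have the *size-biased* law, defined by $\mathbb Ef(\hat w)=\mathbb E[wf(w)]$. The following converse holds for every backward policy.

**Proposition 8.** *Suppose that all trajectories have length $H$, that every state other than $s_f$ has at most $d$ parents, and that the residuals are i.i.d. with $\mathbb Ew^2<\infty$. Let $S_j$ be a random walk with steps distributed as $\log(\hat w/d)$. For $1\le k\le H$, let $\chi_k$ be the probability that two independent draws from $\pi$ have a common ancestor at depth $H-k$. Then, for $L>0$ and $0<\zeta\le1/2$,*
$$\mathbb E[1-\mathrm{TV}(P_T,\pi)]\le\mathbb P\Big(\max_{1\le j\le k}S_j\le L\Big)+ke^{-L}+3\zeta+\zeta^{-4}(\mathbb Ew^2)^k\chi_k.$$

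*Proof.* Condition on all weights outside the last $k$ layers. Then $W_x=r_xY_x$, where $r_x>0$ is fixed and $Y_x$ is a fixed convex combination of the products of weights along the $k$-step paths into $x$.

Form $Y_x'$ by deleting each path whose last $j$ weights have product greater than $d^je^L$ for some $j\le k$. By size-biasing, $\mathbb EY_x'=u:=\mathbb P(\max_{1\le j\le k}S_j\le L)$. At most $d^j$ paths of length $j$ end in $x$, so Markov's inequality gives $\mathbb P(Y_x'\ne Y_x)\le ke^{-L}$.

Choose $r^*$ with $\pi(r>r^*)\le\zeta\le\pi(r\ge r^*)$. Put $r_x'=\min(r_x,r^*)$ and $M=\sum_x\pi(x)r_x'\ge\zeta r^*$. Then
$$\overline W\ge\sum_x\pi(x)r_x'Y_x.$$
The variables $Y_x$ and $Y_y$ are independent unless $x$ and $y$ have a common ancestor at depth $H-k$. Also, $\mathbb EY_x^2\le(\mathbb Ew^2)^k$. The last sum therefore has mean $M$ and variance at most $(r^*)^2(\mathbb Ew^2)^k\chi_k$.

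By Chebyshev's inequality, $\overline W\ge(1-\zeta)M$ except with probability at most $\zeta^{-4}(\mathbb Ew^2)^k\chi_k$. When this inequality holds,
$$1-\mathrm{TV}(P_T,\pi)=\sum_x\pi(x)\min\Big(1,\frac{W_x}{\overline W}\Big)\le\zeta+\pi(Y'\ne Y)+\frac{\sum_x\pi(x)r_x'Y_x'}{(1-\zeta)M}.$$
Take expectations and use $u/(1-\zeta)\le u+2\zeta$. ∎

For example, take $k=1$ and Gaussian residuals of variance $c\log d$, with $c>2$. If $d\to\infty$ and $d^c\chi_1\to0$, the error tends to one. The next section shows that set GFlowNets attain this limit.

## 4 GFlowNets on Sets

### 4.1 Overlaps Between Orderings

**Definition 9.** A **set network** of size $n\ge2$ has a finite family of $n$-element sets as its terminating states. Its other states, apart from $s_f$, are their subsets. Each edge of $\mathbb A$ adds one element, and $P_B(s\mid s')=1/|s'|$. The **binary network** has the terminating states $\{(i,x_i):1\le i\le n\}$ for $x\in\{-1,1\}^n$, and a constant reward.

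Set networks include assignments to $n$ variables and labelled graphs with $n$ edges.

**Example 10.** On the binary network, let $\delta_{s\to s'}=\varepsilon x_1$ if $s'$ contains $(1,x_1)$, and let it be zero if the first variable is unassigned. By (1), $P_T(x)\propto\sum_{k=1}^ne^{\varepsilon kx_1}$. Thus
$$\mathrm{TV}(P_T,\pi)=\tfrac12\tanh\big((n+1)\varepsilon/2\big).$$
With Lemma 4, this shows that the worst-case tolerance is exactly $\varepsilon=o(1/n)$.

In a set network, $\mu_x$ is uniform over the $n!$ orderings of $x$. Fix a trajectory and identify its edges with the positions $1,\dots,n$. A set $J$ of $j$ positions leaves $j+1$ gaps, of sizes $g_0,\dots,g_j\ge0$. Another ordering contains these edges exactly when it permutes elements only within the gaps. Hence
$$\mu_x(J)=p_J:=\frac{g_0!\cdots g_j!}{n!}\le\frac{(n-j)!}{n!}\le\Big(\frac en\Big)^j.\tag{6}$$
Summing first over the trajectories that contain a given edge set, we obtain
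$$\Omega_{1+\alpha,x}(t)=\sum_{\emptyset\ne J\subseteq[n]}t^{|J|}p_J^\alpha.\tag{7}$$

**Lemma 11.** *For $0<\alpha\le1$ and $1\le j\le n$, let*
$$A_j=\sum_{g_0+\dots+g_j=n-j}\binom{n-j}{g_0,\dots,g_j}^{-\alpha}.$$
*Then*
$$\sum_{|J|=j}p_J^\alpha\le(e/n)^{\alpha j}A_j\qquad\text{and}\qquad A_j\le(j+1)B^j.$$
*Here $B=B(n,\alpha)\ge1$ is bounded by a universal constant when $n^\alpha\ge2$, and tends to one when $n^\alpha\to\infty$. For $\alpha=1$, we also have $A_j\le4^j$.*

*Proof.* The first inequality follows from (6). Put $r=n-j$, $l_i=\sum_{h<i}g_h$ and $l_i'=\sum_{h>i}g_h$. Expanding the multinomial coefficient from both ends gives
$$\binom r{g_0,\dots,g_j}^2=\prod_i\binom{l_i+g_i}{g_i}\binom{l_i'+g_i}{g_i}\ge\prod_i\binom r{g_i}.$$
The inequality uses $\binom{l+g}g=\prod_{h=1}^g(1+l/h)$.

Choose the index of a largest gap. The other gaps are at most $r/2$, and they determine the largest one. Therefore
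$$A_j\le(j+1)\Big(\sum_{0\le g\le r/2}\binom rg^{-\alpha/2}\Big)^j.$$
Suppose $r\ge\sqrt n$. Use $\binom rg\ge(r/g)^g$ and split the inner sum at $g=\sqrt r$. This bounds that sum by
$$B_1=(1-n^{-\alpha/8})^{-1}+n\,2^{-\alpha n^{1/4}/2}.$$
If instead $r<\sqrt n$, then $j\ge n/4$. Counting terms gives $A_j\le\binom nr\le B_2^j$, where $B_2=n^{4/\sqrt n}$. The number $B=\max(B_1,B_2)$ has the stated properties.

For $\alpha=1$, the bound $\binom rg\ge2^{\min(g,r-g)}$ gives $\sum_{g=0}^rg!(r-g)!\le4\,r!$ for all $r$. Induction on the number of gaps gives $A_j\le4^j$. ∎

### 4.2 A Necessary and Sufficient Condition

**Proposition 12.** *Consider set networks of size $n$ with arbitrary positive rewards.*

1. *If $\mathbb E_a(w_a-1)^2\le v$ for all $a$, then*
$$\mathbb E\,\mathrm{TV}(P_T,\pi)\le\mathbb E\tanh(\operatorname{osc}(b)/4)+5\sqrt{v/n}.$$
2. *Suppose the residuals are i.i.d. with a log-concave density and $\mathbb Ee^\delta<\infty$. Put $\eta_n=\mathbb E[w\min(1,w/n)]$. Then, for a universal constant $C$,*
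$$\mathbb E\,\mathrm{TV}(P_T,\pi)\le C\eta_n^{1/8}.$$
3. *For any sequence of such residual laws, the expected error tends to zero uniformly over set networks and rewards **if and only if** $\eta_n\to0$.*

*Proof.* **First claim.** By (7) and Lemma 11, $\Omega_{2,x}(v)\le\sum_{j\ge1}(4ev/n)^j$. If $4ev/n\le1/2$, this is at most $25v/n$, and Prop. 6 applies. Otherwise the claimed bound exceeds one.

**Second claim.** We may assume that $\eta_n$ is smaller than a suitable universal constant. The variable $X=\log(\hat w/n)$ has a log-concave density, so $h(t)=\mathbb P(X>t)$ is continuous and log-concave. Also, $\eta_n=\mathbb E\min(1,e^X)$.

Put $\beta=\sqrt{\eta_n}$. Since $h(0)\le\beta^2$, there is $M>0$ with $h(-M)=\beta$. The inequality $\beta e^{-M}\le\eta_n$ shows that $\lambda:=\log(1/\beta)/M$ is at most one. Log-concavity gives $h(t)\le\beta^2e^{-\lambda t}$ for $t\ge0$.

Take $\alpha=\lambda/2$ and $p=1+\alpha$. Splitting the following integral at $-M$ and $0$ yields
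$$n^{-\alpha}\mathbb Ew^p=\mathbb Ee^{\alpha X}=\int_{\mathbb R}\alpha e^{\alpha t}h(t)\,dt\le\sqrt\beta+\beta+\beta^2\le3\eta_n^{1/4}.$$
Since $\mathbb Ew^p\ge1$, we have $n^\alpha\ge2$ and $m:=\mathbb E|w-1|^p\le2\mathbb Ew^p$. Using $j+1\le2^j$ in Lemma 11, we get
$$\Omega_{p,x}(2^{2-p}m)\le\sum_{j\ge1}\big(24eB\eta_n^{1/4}\big)^j=O(\eta_n^{1/4}).$$
Prop. 6 gives the claim, because $\operatorname{osc}(b)=0$ and $1/p\ge1/2$.

**Third claim.** Only necessity remains. Take $K$ disjoint terminating sets with equal rewards. The variables $W_x$ are then i.i.d., so the expected error tends to $\frac12\mathbb E|W_x-1|$ as $K\to\infty$.

Conditioning on the last layer gives $\mathbb E|W_x-1|\ge\mathbb E|Y-1|$, where $Y$ is the average of $n$ independent weights. Uniform convergence therefore forces $\mathbb Ee^{-Y}\to e^{-1}$. On the other hand, $e^{-u}\ge1-u+\frac13u\min(1,u)$ for $u\ge0$, so
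$$\mathbb Ee^{-Y}\ge\Big(1-\frac{1-\eta_n/3}{n}\Big)^n.$$
Hence $\eta_n\to0$. ∎

Two cases are of particular interest.

- **Uniform residuals on $[-\varepsilon,\varepsilon]$.** Here $\eta_n\le\mathbb Ew^2/n=\varepsilon\coth(\varepsilon)/n$. For $\varepsilon\ge1$, we also have $\mathbb P(\hat w\ge2\varepsilon/e)\ge1-1/e$. The condition is therefore $\varepsilon=o(n)$.
- **Gaussian residuals of variance $\sigma^2$.** Here $\log(\hat w/n)\sim\mathcal N(\sigma^2/2-\log n,\sigma^2)$. The condition is therefore $\sigma-\sqrt{2\log n}\to-\infty$.

### 4.3 The Critical Window

Let $q_k(z)$ be the probability that the first $k$ partial sums of i.i.d. $\mathcal N(z,1)$ variables are all negative. The Sparre Andersen formula states that a random walk $S$ never becomes positive with probability $\exp(-\sum_k\mathbb P(S_k>0)/k)$ (Feller, 1971, Sec. XII.7). Thus $q_k(z)$ decreases to
$$q(z)=\exp\Big(-\sum_{k\ge1}\frac{\Phi(z\sqrt k)}k\Big),$$
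which is positive exactly when $z<0$.

**Proposition 13.** *On the binary network, let the residuals be i.i.d. $\mathcal N(0,\sigma^2)$, where $\sigma-\sqrt{2\log n}\to z\in\mathbb R$. Then $\mathrm{TV}(P_T,\pi)\to1-q(z)$ in probability.*

*Proof.* The Gaussian variable $X=\log(\hat w/n)$ satisfies $X/\sigma\to\mathcal N(z,1)$ in law.

Suppose first that $z\ge0$. Apply Prop. 8 with $d=n$ and $L=\sqrt\sigma$. For fixed $k$, we have $\chi_k\le(n+1)^k2^{-n}$ and $(\mathbb Ew^2)^k=n^{O(k)}$. Hence $\limsup\mathbb E[1-\mathrm{TV}]\le q_k+3\zeta$. Letting $k\to\infty$ and $\zeta\to0$ settles this case.

Now let $z<0$. We will prove that
$$W_x\to q^2\quad\text{and}\quad\overline W\to q\qquad\text{in probability.}\tag{8}$$
This suffices: the pairs $(W_x,\overline W)$ have the same law for all $x$, so $\sum_x\pi(x)\min(1,W_x/\overline W)\to q$ in $L^1$.

**Truncated second moment.** Let $\mu$ be either $\mu_x$ or $\bar\mu=\sum_x\pi(x)\mu_x$. Set $\gamma=1/\sigma$ and
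$$\Lambda(\tau)=\sum_{\emptyset\ne J\subseteq\tau}\mu(J)\prod_{a\in J}w_a,\qquad V=\sum_\tau\mu(\tau)w(\tau)\mathbf 1\{\Lambda(\tau)\le\gamma\}.$$
By independence, the edge-disjoint pairs $(\tau,\tau')$ contribute at most $(\mathbb EV)^2$ to $\mathbb EV^2$. For the other pairs, drop the indicator of $\tau'$ and integrate the weights outside $\tau$. The sum over $\tau'$ is then at most $\Lambda(\tau)$, so these pairs contribute at most $\gamma\,\mathbb EV$.

Thus $\operatorname{Var}V\le\gamma\to0$. Moreover, $\mathbb EV=\mathbb P(\hat\Lambda\le\gamma)$, where $\hat\Lambda$ is $\Lambda$ evaluated at $n$ independent size-biased weights.

**Lower bound on $W_x$.** Take $\mu=\mu_x$, so that $\hat\Lambda=\sum_{J\ne\emptyset}p_J\prod_{t\in J}\hat w_t$. Let $\alpha=|z|/\sigma$. Then
$$\alpha\to0,\qquad n^\alpha\to\infty,\qquad\rho:=\mathbb Ee^{\alpha X}\to e^{-z^2/2}<1.$$
Fix $k$ and let $n>2k$. Call $J$ *extreme* if $|J|\le k$ and $J$ is the union of an initial and a final segment of $[n]$, either of which may be empty. There are $j+1$ extreme sets of each size $j\le k$, and each contributes one to $A_j$.

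Let $\hat\Lambda'$ be the part of $\hat\Lambda$ coming from all other sets. Subadditivity of $u\mapsto u^\alpha$ gives
$$\mathbb E(\hat\Lambda')^\alpha\le\sum_{j=1}^k(e^\alpha\rho)^j(A_j-j-1)+\sum_{j=k+1}^n(e^\alpha\rho)^jA_j.$$
By Lemma 11, the upper limit of the right side is at most $\epsilon_k:=\sum_{j>k}(j+1)e^{-jz^2/2}$. Since $(\gamma/2)^\alpha\to1$, Markov's inequality gives $\limsup\mathbb P(\hat\Lambda'>\gamma/2)\le\epsilon_k$.

Let $S_i$ and $S_i'$ be the sums of the first $i$ and the last $i$ variables $\log(\hat w_t/n)$. By (6), an extreme set with segments of lengths $i$ and $i'$ contributes at most $e^{k+S_i+S'_{i'}}$. With probability tending to $q_k^2$, all of $S_1,\dots,S_k,S_1',\dots,S_k'$ are at most $-\sqrt\sigma$. On this event, the extreme sets together contribute at most $(k+1)^2e^{k-\sqrt\sigma}=o(\gamma)$.

Hence $\liminf\mathbb EV\ge q_k^2-\epsilon_k$. Letting $k\to\infty$, we obtain $W_x\ge V\ge q^2-o_{\mathbb P}(1)$.

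**Lower bound on $\overline W$.** To contain $J$, a trajectory must end in a string that agrees with $\max J$ prescribed bits. So $\bar\mu(J)=2^{-\max J}p_J$, and the bound on $\hat\Lambda'$ still applies. The extreme sets containing $n$ now contribute $2^{-n}e^{O_{\mathbb P}(\sigma)}=o_{\mathbb P}(\gamma)$. Only the condition on $S_1,\dots,S_k$ is needed, and the same argument gives $\overline W\ge q-o_{\mathbb P}(1)$.

**Upper bounds.** Delete from $W_x$ every trajectory whose first $j$ or last $j$ weights have product greater than $n^je^{\sqrt\sigma}$, for some $j\le k$. By size-biasing, the mean of what remains tends to $q_k^2$. By Markov's inequality and a union bound over segments, the probability that anything is deleted is at most $2ke^{-\sqrt\sigma}$. Letting $k\to\infty$ after $n$ gives $\limsup\mathbb E\min(W_x,2)\le q^2$.

For $\overline W$, delete according to the initial segments only. There are at most $(2n)^j$ of length $j$, so the deletion probability again vanishes. This gives $\limsup\mathbb E\min(\overline W,2)\le q$.

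These bounds on the means match the lower bounds in probability. The truncated variables therefore converge in $L^1$, which proves (8). ∎

### 4.4 Sublevel Sets of the Detailed Balance Loss

Let $\mathcal L(\theta)=N^{-1}\sum_a\delta_a^2$ be the detailed balance loss, averaged uniformly over edges. The following statements concern Lebesgue volume and involve no model of the training error.

**Corollary 14.** *Consider any sequence of set networks and rewards with $n\to\infty$, and fix $t>0$. Each conclusion below holds on all but a vanishing fraction of the volume of the stated set.*

1. *On $\{\theta:\max_a|\delta_a|\le\varepsilon\}$ with $0<\varepsilon=o(n)$, we have $\mathrm{TV}(P_T,\pi)\le t$.*
2. *On $\{\theta:\mathcal L\le\sigma^2\}$ with $\sigma>0$ and $\sigma-\sqrt{2\log n}\to-\infty$, we have $\mathrm{TV}(P_T,\pi)\le t$.*
3. *For the binary network, on $\{\theta:\mathcal L\le\sigma^2\}$ with $\sigma-\sqrt{2\log n}\to z\in\mathbb R$, we have $|\mathrm{TV}(P_T,\pi)-1+q(z)|\le t$.*

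*Proof.* The first claim follows from Cor. 3 and Prop. 12.

By Prop. 2, a uniform point of $\{\mathcal L\le\sigma^2\}$ has residuals that are uniform in the ball of radius $\sigma\sqrt N$. These residuals have the law of $T\xi$, where $\xi\sim\mathcal N(0,\sigma^2I_N)$, $U$ is an independent uniform variable on $[0,1]$, and
$$T=U^{1/N}\sigma\sqrt N/\|\xi\|_2=1+O_{\mathbb P}(N^{-1/2}).$$
We also have $\|\xi\|_\infty=O_{\mathbb P}(\sigma\sqrt{\log N})$. By Lemma 4, the samplers with residuals $T\xi$ and $\xi$ are at distance $O_{\mathbb P}(n\sigma\sqrt{\log N/N})$. This tends to zero because $N\ge n2^{n-1}$. Props. 12 and 13 now give the other two claims. ∎

### 4.5 Correlated Residuals

A function approximator can be expected to make similar errors at nearby states. Averaging still removes the dependence on $n$ when these correlations decay. Write $s_a$ for the head of the edge $a$.

**Proposition 15.** *On a set network, let the residuals be jointly Gaussian, with $\mathbb Ee^{\delta(\tau)}$ the same for all trajectories. Suppose that, for some $\ell\ge1$,*
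$$\operatorname{Cov}(\delta_a,\delta_{a'})\le\sigma^2e^{-|s_a\triangle s_{a'}|/\ell}.$$
*Then $\mathbb E\,\mathrm{TV}(P_T,\pi)\le40\,\sigma\ell$.*

The first assumption holds, for instance, when the mean is constant and the covariance depends only on $|s_a\triangle s_{a'}|$.

*Proof.* In this proof, let $W_x=\sum_\tau\mu_x(\tau)e^{\delta(\tau)}/\mathbb Ee^{\delta(\tau)}$. Draw two independent trajectories from $\mu_x$, with successive states $I_t$ and $I_t'$. Then $\mathbb EW_x^2=\mathbb Ee^K$, where $K$ is the covariance of the residual sums along these trajectories.

Put $D_t=|I_t\setminus I_t'|=|I_t'\setminus I_t|$. Since $|I_t\triangle I_u'|\ge\max(D_t,|t-u|)$, we have
$$K\le5\sigma^2\ell\,T,\qquad T=\sum_{t=1}^ne^{-D_t/(2\ell)}.$$

Fix the first trajectory and condition on $I_0',\dots,I_t'$. Then $U=I_{t+k}'\setminus I_t'$ is a uniform $k$-subset of the remaining $r=n-t$ elements. With $A=I_{t+k}\setminus I_t'$, we have $2D_{t+k}\ge|U\triangle A|$. By complementing both sets if necessary, we may assume that $|U|=k':=\min(k,r-k)$.

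If $|A|>3r/4$, then $|U\triangle A|\ge k'/2$. Otherwise, $|U\setminus A|$ is hypergeometric with mean at least $k'/4$. Hoeffding's inequality shows that it is at least $k'/8$, except with probability at most $e^{-k'/32}$. In both cases, the conditional mean of $e^{-D_{t+k}/(2\ell)}$ is at most $2e^{-k'/(32\ell)}$.

Summing over $k\ge0$, the conditional mean of the terms of $T$ from time $t$ onwards is at most $132\ell$. Ordering the indices in $T^j$ and conditioning successively gives $\mathbb ET^j\le j!(132\ell)^j$. Therefore
$$\operatorname{Var}W_x\le\sum_{j\ge1}(660\sigma^2\ell^2)^j.$$
If $40\sigma\ell\le1$, this is at most $(40\sigma\ell)^2$, and Lemma 4 applies. Otherwise the claim is trivial. ∎

## 5 Related Work

### 5.1 Contrast with Trajectory-Level Bounds

Consider a set network with i.i.d. Gaussian residuals of fixed variance $\sigma^2>0$. The density of the forward trajectory law with respect to the target trajectory law is $w(\tau)/\overline W$. Here $\overline W\to1$, while $\log w(\tau)\sim\mathcal N(-n\sigma^2/2,n\sigma^2)$. The total variation distance between the two trajectory laws therefore tends to one.

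Consequently, an argument that passes through this distance, or through the trajectory KL divergence, cannot show that the sampling error vanishes. Prop. 12 shows that this error is $O(n^{-1/2})$.

Other extensions of the detailed balance theorem keep exact balance and enlarge the class of state spaces (Lahlou et al., 2023; Morozov et al., 2025). Yu (2025) studies noise in the rewards. Hu et al. (2026) study the Jacobian of tabular residuals in order to analyze stationary points, which is the closest precedent we know for the first part of Prop. 2.

### 5.2 Contrast with Directed Polymers

By (1), $W_x$ is the partition function of a directed polymer, and several of our tools come from that subject. The second moment method goes back to Imbrie and Spencer (1988) and Bolthausen (1989). Conditioning on a size-biased path follows Lyons, Pemantle and Peres (1995) and Birkner (2004). The induction in Prop. 6 iterates the inequality of von Bahr and Esseen (1965). The moment bounds in Cor. 7 and Prop. 15 use Khas'minskii's argument.

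The critical variance $2\log d$ is classical for polymers on trees (Derrida and Spohn, 1988). Fill and Pemantle (1993) count overlaps of monotone paths in the cube. Berestycki, Brunet and Shi (2016) obtain a limit with one factor from each end of the cube, as in (8). To our knowledge, the criterion in Prop. 12, the profile in Prop. 13 and their consequences for the detailed balance loss are new.

## 6 Conclusions and Open Questions

Detailed balance can fail on every edge without spoiling the sampler. On any DAG, the effect of conditionally unbiased errors is controlled by the overlap of backward trajectories. On set networks, this gives a tolerance that grows with the size of the object, and we have located it exactly for i.i.d. log-concave residuals.

These results concern random or typical configurations whose terminating flows match the reward. Example 10 shows that they cannot hold for all configurations. We have not shown that training a neural network produces residuals with small bias or short-range correlations, and finding procedures that do is a natural next question. It also remains open to obtain an exact criterion for other graphs, and to determine how much of this error correction survives when the backward policy is learned.
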